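# A short proof of the dominating set theorem for the ordered anti-Weber problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordered anti-Weber problem asks for a point of a polygon that maximizes a non-negative combination of the sorted weighted distances to $n$ sites. Guerrero García, Saameño Rodríguez and Muñoz Pérez showed that, for any norm in the plane, some optimal solution is a vertex, a boundary point on a weighted bisector, or an interior point on the bisectors of two different pairs of sites. We give a short, self-contained proof, based on the triangle inequality and one use of the intermediate value theorem. For elliptical and rectilinear norms and a polygon with $m$ vertices, the same argument gives a list of $\mathcal O(mn^2+n^4)$ candidates, with no general position assumption.

*Keywords:* Location theory; Obnoxious facilities; Ordered anti-Weber problem; Dominating sets

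## 1. Introduction

A landfill or a polluting plant should be kept away from the communities it affects. The planner may care about the nearest community, about all of them, or about a few of the nearest, and the effects may spread further in some directions than in others. Ordered sums of distances, measured with a general norm, cover these situations in one model. Its objective is in general not concave, so it is useful to know a *dominating set*, that is, a set guaranteed to contain an optimal location.

Erkut and Neuman [1] survey the early models for undesirable facilities. Rodríguez-Chía et al. [7] studied the minimization of ordered sums of distances. Saameño Rodríguez et al. [8] considered their maximization over a polygon and found a dominating set for the Euclidean norm. Lozano et al. [5] treated strictly convex norms through ordered Voronoi diagrams. (We rely on the account of [8] given in [2], and on an abstract of [5].) For the weighted Euclidean maxmin criterion, Kalczynski et al. [4] gave a brief argument that moves the facility along a circle of Apollonius.

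The theorem for an arbitrary norm is due to Guerrero García et al. [2], and theirs is the only proof of it that we know. It goes through a convexity lemma and three theorems, each with its own case analysis. An optimal point is moved to the boundary or to a bisector, and then towards a second bisector. The last move depends on how the first bisector meets the other bisectors and the boundary.

In this paper that sequence of moves is replaced by one local observation. Around a point lying on only one bisector, any small circle has two antipodal points at which the sites are ranked in the same way. It follows that an optimal solution outside the proposed set is the midpoint of two others, and the lexicographically greatest optimal solution cannot be such a midpoint. Nothing about the shape of the bisectors is needed.

The ingredients are classical. Convexity of the objective under a fixed ranking is used in [2,7], and the midpoint inequality below plays the role of Lemma 1 of [2]. Selecting an extreme optimal solution is a standard device; compare the basic solutions of reverse convex programming [3]. The antipodal step is the one-dimensional Borsuk–Ulam theorem [6]. Our contribution is to combine them for this problem. No result of these works is assumed.

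## 2. The problem and its basic properties

Let $\|\cdot\|$ be any norm in $\mathbb R^2$, and let $|\cdot|$ denote Euclidean length. The feasible region $S$ is a closed, bounded polygon with nonempty interior and $m$ vertices, not necessarily convex. We are given distinct sites $P_1,\dots,P_n$, weights $w_i>0$ and coefficients $k_i\ge0$. Put $D_i(x)=w_i\|x-P_i\|$.

A permutation $\sigma$ *sorts at* $x$ if $D_{\sigma(1)}(x)\le\dots\le D_{\sigma(n)}(x)$. Define
$$F_\sigma=\sum_{i=1}^n k_iD_{\sigma(i)},\qquad f(x)=F_\sigma(x)\ \text{ for any $\sigma$ that sorts at $x$.}$$
The *ordered anti-Weber problem* is to maximize $f$ over $S$.

By the triangle inequality, each $F_\sigma$ is convex and continuous on the whole plane. The function $f$ agrees with $F_\sigma$ on the closed set where $\sigma$ sorts, and finitely many such sets cover the plane, so $f$ is continuous. Hence the optimal solutions form a nonempty compact set.

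Let $x^*$ be the lexicographically greatest optimal solution: maximize the first coordinate over that set, and then the second. If $h\neq0$, one of $x^*+h$ and $x^*-h$ is lexicographically greater than $x^*$. Therefore
$$x^*\text{ is not the midpoint of two different optimal solutions.}\tag{1}$$

For $i\ne j$, the *weighted bisector* of the pair $\{i,j\}$ is $B_{ij}=\{x: D_i(x)=D_j(x)\}$. The pair is *tied at* $x$ if $x\in B_{ij}$. The candidate set of [2] is $C=V\cup W\cup I$, where:

- $V$ consists of the vertices of $S$;
- $W$ consists of the boundary points of $S$ at which some pair is tied;
- $I$ consists of the interior points of $S$ at which at least two different pairs are tied.

## 3. The dominating set

Below, the *sign* of a number is positive, negative or zero.

**Lemma 1.** *Let $x$ be optimal, and let $r>0$ be so small that every strict inequality $D_i(x)<D_j(x)$ persists on the disc $|y-x|\le r$. Suppose that $|h|\le r$, that $x\pm h\in S$, and that for every pair $\{i,j\}$ tied at $x$ the difference $D_i-D_j$ has the same sign at $x+h$ as at $x-h$. Then $x+h$ and $x-h$ are optimal.*

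**Proof.** Let $\sigma$ sort at $x+h$. Every difference $D_i-D_j$, tied at $x$ or not, has the same sign at $x+h$ and $x-h$, so $\sigma$ sorts at $x-h$. It also sorts at $x$, because a strict inversion at $x$ would persist at $x+h$. By convexity of $F_\sigma$,
$$2f(x)=2F_\sigma(x)\le F_\sigma(x+h)+F_\sigma(x-h)=f(x+h)+f(x-h).$$
Neither term on the right exceeds $f(x)$, so both equal $f(x)$. □

**Theorem 1.** *For any norm, every optimal solution outside $C$ is the midpoint of two different optimal solutions. Consequently $x^*\in C$, and the maximum of $f$ over $S$ is attained in $C$.*

**Proof.** Let $x\notin C$ be optimal, and take $r$ as in Lemma 1. It suffices to find $h\ne0$ satisfying the hypotheses of that lemma.

- *No pair is tied at $x$.* Since $x$ is not a vertex, there is a short $h\neq 0$ with $x\pm h\in S$. Take $h$ along the edge if $x$ is on the boundary, and in any direction otherwise.

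- *Some pair $\{p,q\}$ is tied at $x$.* Since $x\notin W\cup I$, the point $x$ is interior and no other pair is tied. Decrease $r$ so that the disc lies in $S$, and put $g=D_p-D_q$. The continuous function
$$h\mapsto g(x+h)-g(x-h)$$
takes opposite values at $h$ and $-h$. By the intermediate value theorem it vanishes somewhere on the circle $|h|=r$. For that $h$, the function $g$ has the same value, and hence the same sign, at $x+h$ and $x-h$.

The last assertion follows from (1). □

This completes the proof of the main theorem of [2]. The rest of the paper records some consequences.

**Remark 1.** The intermediate statements of [2] are also recovered. Let $S_\sigma$ be the set of points of $S$ at which $\sigma$ sorts, and let $K$ be either $S_\sigma$ or its intersection with the boundary of $S$. Suppose that $K$ contains an optimal solution, and let $x$ be the lexicographically greatest one in $K$. If $x$ were not a vertex and had no tie, the first case above would give optimal points $x\pm h\in K$, which is impossible. So $x$ is a vertex, or $D_{\sigma(i)}(x)=D_{\sigma(i+1)}(x)$ for some $i$. This gives Theorems 3 and 4 of [2]. Their Theorem 5 follows from Theorem 1, since two different tied pairs force two equalities in the sorted list of distances.

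**Remark 2.** The proof uses only that the $D_i$ are finite convex functions on the plane. Each site may therefore have its own norm or asymmetric gauge.

## 4. Finite candidate lists: elliptical and rectilinear norms

The set $C$ can be infinite even for the Euclidean norm, since a bisector may contain an edge and two pairs may share a bisector. Lemma 1 also deals with these degeneracies. In this section "short" means short enough for Lemma 1 to apply at $x^*$ and for $x^*\pm h$ to lie in $S$.

An *elliptical norm* has the form $\|x\|=(x^{\mathsf T}Ax)^{1/2}$, with $A$ symmetric and positive definite.

**Proposition 1.** *For an elliptical norm, $x^*$ is a vertex of $S$, or a common point of an edge and a bisector not containing that edge, or a common point of two bisectors that are different as sets. There are $\mathcal O(mn^2+n^4)$ such points.*

**Proof.** The difference $D_i-D_j$ has the sign of the polynomial $Q_{ij}=D_i^2-D_j^2$. In linear coordinates that make the norm Euclidean, its zero set $B_{ij}$ is a line if $w_i=w_j$ and a circle of positive radius otherwise. In both cases $B_{ij}$ determines $Q_{ij}$ up to a nonzero factor. Each intersection in the statement has at most two points, which gives the count.

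Suppose that $x^*$ is of none of the three types. If it lies on an edge, every bisector through it contains that edge. For a short $h\ne0$ along the edge, all differences tied at $x^*$ then vanish at $x^*\pm h$.

If $x^*$ is interior, it lies on a bisector $B_{pq}$ by Theorem 1, and every bisector through it equals $B_{pq}$. Choose $h$ for the pair $\{p,q\}$ as in the second case of the proof of that theorem. For each tied pair, $Q_{ij}$ is a multiple of $Q_{pq}$, so it has the same sign at $x^*+h$ and $x^*-h$.

In both cases Lemma 1 contradicts (1). □

Call a point of a set *extreme* if it is not the midpoint of a nondegenerate segment contained in the set.

**Proposition 2.** *For the rectilinear norm, $x^*$ is a vertex of $S$, or an extreme point of $B_{ij}\cap E$ for some pair $\{i,j\}$ and edge $E$, or an extreme point of $B_{pq}\cap B_{st}$ for two different pairs. There are $\mathcal O(mn^2+n^4)$ such points.*

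**Proof.** Let $u_i$ be $w_i$ times the vector of signs of the coordinates of $x^*-P_i$, with $\operatorname{sgn}0=0$. For fixed $a$ and small $b$ we have $|a+b|-|a-b|=2b\operatorname{sgn}a$. Thus, for all sufficiently small $h$,
$$(D_i-D_j)(x^*+h)-(D_i-D_j)(x^*-h)=2\langle u_i-u_j,h\rangle.\tag{2}$$
By (2), Lemma 1 and (1), no short $h\ne0$ is orthogonal to $u_i-u_j$ for all tied pairs. Also by (2), a segment centered at $x^*$ and contained in $B_{ij}$ must be orthogonal to $u_i-u_j$.

If $x^*$ lies on an edge $E$ and is not a vertex, some tied pair therefore has $u_i-u_j$ not orthogonal to $E$. Then $x^*$ is extreme in $B_{ij}\cap E$. If $x^*$ is interior, there are two tied pairs with $u_p-u_q$ and $u_s-u_t$ linearly independent. Then $x^*$ is extreme in $B_{pq}\cap B_{st}$.

Each of these intersections involves at most four sites. The horizontal and vertical lines through them divide the plane into at most 25 closed rectangles, possibly unbounded, on which the relevant distances are affine. Within each rectangle the intersection is a convex piece defined by a bounded number of linear constraints. An extreme point of the intersection is a vertex of any piece containing it, so there are $\mathcal O(1)$ extreme points per intersection. □

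In particular, the finite set $C^*$ of [2, Section 4], which keeps the vertices of the segments and polygons forming these intersections, is dominating.

## 5. The algorithm

For elliptical and rectilinear norms, the enumeration scheme of [2] takes the following form.

**Step 1.** List the vertices of $S$ and the intersection points in Proposition 1 or, for the rectilinear norm, the vertices of the pieces in the proof of Proposition 2.

**Step 2.** Discard the listed points outside $S$.

**Step 3.** Return a remaining point at which $f$ is largest.

The list contains $x^*$, so the output is optimal. Each intersection requires a bounded number of arithmetic operations, comparisons and square roots. Step 1 thus takes $\mathcal O(mn^2+n^4)$ such operations. This bound does not include Steps 2 and 3, which cost $\mathcal O(m+n\log n)$ per candidate by direct methods.

## 6. An example

The first case in the proof of Theorem 1 also applies at a vertex that is the midpoint of a segment in $S$. Reflex vertices may therefore be removed from $V$. It is remarked in [2] that $V$ can be reduced further, to the extreme points of the convex hull of $S$. That reduction can fail when $S$ is not convex.

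**Example 1.** Take the Euclidean norm, sites $P_1=(-4,0)$ and $P_2=(4,0)$, unit weights, and $(k_1,k_2)=(1,0)$. Let $S$ have the consecutive vertices
$$(-4,0),\ (4,0),\ (4,4),\ (0,1),\ v=(-1,3),\ (-2,1),\ (-4,4).$$
The bisector $x_1=0$ cuts $S$ into two polygons. Every vertex of the right one is within $\sqrt{17}$ of $P_2$. Every vertex of the left one other than $v$ is within $\sqrt{17}$ of $P_1$, while $f(v)=|v-P_1|=\sqrt{18}$. By convexity of the distances, $v$ is the unique optimal solution. It lies on no bisector, and it is interior to the convex hull $[-4,4]\times[0,4]$ of $S$.
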